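# EXACT RATES FOR TWO-PASS ORTHOGONAL-SERIES ESTIMATORS OF DENSITIES WITH AN EDGE

Claude

*Autonomous unpublished manuscript*

A two-pass estimator of a density $f$ uses a pilot sample of size $m$ to choose an orthonormal family, and an independent sample of size $N\ge m$ to estimate the coefficients. This paper finds, up to constant factors, the least worst-case mean integrated square error over all ways of choosing the family. The densities live on the $d$-dimensional torus, $d\ge2$. They are smooth except for a jump, across a known level, along the graph of an unknown function of known Hölder smoothness $\alpha>2$. The least error is $m^{-\alpha/(\alpha+d-1)}$ times a factor determined by the second pass. The factor is $(m/N)^{1/(d+1)}$ for linear rules and $(m/N)^{2/(d+1)}$ for ideal weights depending on $f$. For monotone term-by-term rules such as thresholding, under a sup-norm bound on the functions used, it is $[(m/N)\log(eN/m)]^{2/(d+1)}$. All three rates are attained by composing a data-independent family with a change of variable estimated from the pilot.

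*Key words and phrases.* Density estimation, orthogonal series, pilot sample, minimax rate, thresholding, Strichartz estimate.

## 1. Introduction

**A. Background.** If $\{u_k\}$ is an orthonormal family and $X$ has density $f$, the coefficient $b_k=\int fu_k$ is the mean of $u_k(X)$. A sample average $\hat b_k$ therefore estimates it, and a weighted sum $\sum w_k\hat b_ku_k$ estimates $f$. Watson [17] found the best weights, which depend on $f$. Even with these weights, the error is small only if the family suits the density.

Anderson and de Figueiredo [1] proposed letting part of the data choose the family. They composed the Fourier functions with a transformation estimated from a pilot sample. They showed that a large enough pilot makes the constant in the leading bias term arbitrarily small, with high probability. Their work raises two questions. How does the attainable error depend on the size of the pilot? And since a pilot could be used to build any family at all, is a change of variable the best use of it?

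Ruppert and Cline [13] developed the transformation idea for kernel estimators. On the usual univariate smoothness classes, however, thresholding in one fixed wavelet basis is already minimax up to logarithms [6], which leaves a pilot little to gain. The questions become substantial in several dimensions, when $f$ jumps along a smooth surface.

For such edges Korostelev and Tsybakov [10] found the unrestricted minimax rate $N^{-\alpha/(\alpha+d-1)}$ in image models; see Tsybakov [16] for density level sets. In the plane, the fixed curvelet frame of Candès and Donoho [4] is nearly optimal for $\alpha=2$. For larger $\alpha$, Le Pennec and Mallat [11] introduced bases warped along the edge. Dossal, Le Pennec and Mallat [7] obtained nearly minimax estimators in white noise by selecting such a basis from the entire observation. Schäfer [14] proved that curvelet-type systems cannot exploit $\alpha>2$. The hypercube lower bounds of Donoho [5] apply to arbitrary bases, but they give only the unrestricted rate. None of these results determines what can be done with a family chosen from a pilot of given size.

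**B. Summary of results.** Section 2 defines a class of densities with one edge and three kinds of second pass. It then states the exact order of the minimax error for each kind, for all $1\le m\le N$. Fixed families are covered by the case $m=1$; our subject is the dependence on $m$. Section 3 constructs transformed families attaining the three rates. Section 4 shows that no pilot-dependent family does better, and that the logarithm paid by monotone rules cannot be reduced. Thus, on this class, a change of variable is a rate-optimal use of the pilot.

Several tools are borrowed. The first pass is a local excess-mass estimator, as in [16]. The fixed family follows the design of curvelets [4], and straightening the edge is the idea of [11]. Lemma (4.A.2) is a Strichartz estimate [15], proved by the usual duality argument [9]. Lemma (4.C.1) adapts the constrained risk inequality of Brown and Low [2]. Cai [3] showed, in a sequence model with a given basis, that term-by-term rules pay a price for adapting to unknown smoothness.

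**C. Notation and conventions.**

(1) We fix $d\ge2$ and $\alpha>2$, and put $D=d-1$ and $\mathbb T=\mathbb R/\mathbb Z$. Points are written $(x,y)$, where $x$ has $D$ coordinates.

(2) A *basis* is a complete orthonormal family in the real space $L_2(\mathbb T^d)$. Unmarked norms are $L_2$ norms.

(3) The $C^\alpha$ norm bounds the derivatives of order less than $\alpha$, and the Hölder constants, with exponent $\alpha-\lceil\alpha\rceil+1$, of the highest of them.

(4) The pilot has size $m$. The main sample $X_1,\dots,X_N$ is independent of it, and $1\le m\le N$. Both are drawn from $f$. We put
$$b_k=\langle f,u_k\rangle,\qquad \hat b_k=N^{-1}\sum_j u_k(X_j),\qquad L=\log(eN/m).$$

(5) Positive constants $c,C$ may change from line to line. They depend only on $d,\alpha$ and the constants $B,A$ introduced below. The symbol $\asymp$ denotes equality up to such constants. All rules are assumed measurable.

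## 2. Series-type estimators

**A. Preliminary considerations.** Put $\beta=2\lceil\alpha\rceil+2$.

(1) DEFINITION. The class $\mathcal F$ consists of the densities $f$ on $\mathbb T^d$ for which there are functions $\gamma$ on $\mathbb T^D$ and $g$ on $\mathbb T^D\times[-1,2]$ such that

(1.1) $|\gamma|\le1/8$ and $\|\gamma\|_{C^\alpha}\le B$;

(1.2) $\|g\|_{C^\beta}\le B$, and $f(x,y)=g(x,y)$ for $\gamma(x)<y\le\gamma(x)+1$;

(1.3) $f\ge5/4$ for $-1/4\le y\le\gamma(x)$, and $f\le3/4$ for $\gamma(x)<y\le1/4$.

Thus $f$ is smooth on the torus cut along the graph of $\gamma$.

Fix a smooth nondecreasing function $g_0(y)$, equal to $1/2$ for $y\le1/4$ and to $3/2$ for $y\ge3/4$, with $\int_0^1g_0=1$. We assume $B\ge\|g_0\|_{C^\beta}$. If $\gamma$ satisfies (1.1) and $\int\gamma=0$, then $g_0$ and $\gamma$ define a density $f_\gamma\in\mathcal F$. It satisfies
$$\tfrac12\le f_\gamma\le\tfrac32,\qquad f_\gamma-f_0=1\{y\le\gamma(x)\}-1\{y\le0\}\quad(|y|\le\tfrac12).\tag{2}$$
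Only these densities are needed for the lower bounds.

(3) DEFINITION. In each of the following, every ingredient may depend arbitrarily on the pilot.

(3.1) A *linear* estimator is $\hat f=N^{-1}\sum_jQ(X_j)$, where $Q$ maps $\mathbb T^d$ into $L_2(\mathbb T^d)$.

(3.2) An *ideally weighted* estimator is $\hat f=\sum_k[a_k+w_k(\hat b_k-a_k)]u_k$. Here $\{u_k\}$ is a basis and $a_k,w_k$ are real. The weights $w_k$, and only these, may also depend on $f$.

(3.3) A *monotone* estimator is $\hat f=\sum_k\delta_k(\hat b_k)u_k$. Here $\{u_k\}$ is a basis, each $\delta_k$ is nondecreasing, and $\delta_k$ is constant unless $\|u_k\|_\infty^2\le AN/L$.

Let $\mathcal R_{\rm lin}$, $\mathcal R_{\rm id}$ and $\mathcal R_{\rm mon}$ be the infima of $\sup_{f\in\mathcal F}E\|\hat f-f\|^2$ over these three kinds.

The two-pass scheme of [1] has the form (3.1), as does any kernel estimator whose local bandwidths are chosen from the pilot. Kind (3.2) allows Watson's weights, with shrinkage toward any pilot estimate. Kind (3.3) allows hard and soft thresholding, with arbitrary thresholds and centers. Its sup-norm condition is weaker than the customary cutoff $\|u_k\|_\infty^2=O(N/\log N)$ of [6].

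One scale will be used throughout. With $n_0\ge8$ a sufficiently large integer constant, put
$$1/h=\max\{n_0,\lceil(12m)^{1/(\alpha+D)}\rceil\},\qquad J=h^{-D},\qquad V=h^{\alpha+D}.\tag{4}$$
Then $c\le mV\le1/12$ and $JV=h^\alpha\asymp m^{-\alpha/(\alpha+D)}$.

**B. The minimax rates.**

(1) THEOREM. *Let $d\ge2$ and $\alpha>2$, and fix $A\ge A_0$, where $A_0$ depends only on $d,\alpha,B$. Uniformly in $1\le m\le N$,*
$$\mathcal R_{\rm lin}\asymp m^{-\alpha/(\alpha+d-1)}\,(m/N)^{1/(d+1)},\tag{1.1}$$
$$\mathcal R_{\rm id}\asymp m^{-\alpha/(\alpha+d-1)}\,(m/N)^{2/(d+1)},\tag{1.2}$$
$$\mathcal R_{\rm mon}\asymp m^{-\alpha/(\alpha+d-1)}\Big(\frac mN\log\frac{eN}m\Big)^{2/(d+1)}.\tag{1.3}$$
*Each rate is attained by a series in a family $u_k(x,y)=u_k^0(x,y-\hat\gamma(x))$, where $\hat\gamma$ is computed from the pilot and the orthonormal family $\{u_k^0\}$ does not depend on the data.*

The proof occupies Sections 3 and 4. Put
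$$a_0=\frac{\alpha}{\alpha+D}-\frac2{d+1}=\frac{(\alpha-2)D}{(\alpha+D)(d+1)}>0.$$
The rate (1.2) is the smallest of the three, and equals $N^{-\alpha/(\alpha+D)}(N/m)^{a_0}$. This gives the following consequence.

(2) COROLLARY. *For each of the three kinds, the rate $N^{-\alpha/(\alpha+d-1)}$ is attainable on $\mathcal F$ if and only if $m/N$ stays bounded away from zero.*

## 3. A data-adaptive estimator

**A. Motivation.** A box of width $h$ and height $h^\alpha$ holds about one pilot observation. We should therefore expect the pilot to locate the edge to within $h^\alpha$, and its second derivatives to within $h^{\alpha-2}$. After the estimate is subtracted, the edge is nearly flat. The remaining expansion should use thin functions that are as long as this small curvature permits.

**B. Construction of the estimator.** Fix a smooth $\chi$, supported in $(-1,1)^D$, with $\sum_{n\in\mathbb Z^D}\chi(x-n)^2=1$.

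(1) *First pass.* Let $\mathcal P$ be the finite set of polynomials of degree less than $\alpha$ with coefficients in $h^\alpha\mathbb Z$ and with $|P|\le1/4$ on $[-1,1]^D$. For $z\in h\mathbb Z^D$, taken modulo 1, let
$$S_z(P)=\{(z+hx,y):x\in[-1,1]^D,\ -\tfrac14\le y\le P(x)\}.$$
Let $U_z(P)$ be the fraction of the pilot lying in $S_z(P)$, minus the volume of $S_z(P)$. Choose $\hat P_z$ to maximize $U_z$ over $\mathcal P$, and put
$$\hat\gamma(x)=\sum_{z\in h\mathbb Z^D}(\chi^2\hat P_z)\Big(\frac{x-z}h\Big),\qquad \hat G(x,y)=(x,y-\hat\gamma(x)).$$
The map $\hat G$ preserves measure on $\mathbb T^d$, so composition with it preserves orthonormality.

(2) LEMMA. *Let $\varepsilon=\gamma-\hat\gamma$ and $M(z)=1+\|h^{-\alpha}\varepsilon(z+h\,\cdot)\|_{C^\alpha([-1,1]^D)}$. Every moment of $M(z)$ is bounded, uniformly in $z\in\mathbb T^D$, $f\in\mathcal F$ and $m$.*

PROOF. At a grid point $z$, round the coefficients of the Taylor polynomial of $\gamma(z+h\,\cdot)$. If $n_0$ is large, this gives $P_*\in\mathcal P$ within $Ch^\alpha$ of $\gamma(z+h\,\cdot)$ in $C^\alpha([-1,1]^D)$.

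Suppose the largest absolute coefficient of $P-P_*$ is $nh^\alpha$. By equivalence of norms on polynomials, $S_z(P)\triangle S_z(P_*)$ has volume of order $nV$. Since $EU_z(P)=\int_{S_z(P)}(f-1)$, condition (2.A.1.3) gives
$$E[U_z(P_*)-U_z(P)]\ge(cn-C)V.$$
The difference is an average of $m$ bounded independent variables with variance at most $CnV$. As $mV\asymp1$, Bernstein's inequality gives $\Pr\{\hat P_z=P\}\le Ce^{-cn}$. There are at most $C(1+n)^C$ such $P$. Hence $h^{-\alpha}\|\hat P_z-P_*\|_{C^\alpha}$ has bounded moments. Only boundedly many grid points enter any $M(z)$. □

(3) *The fixed system.* Let $\lambda$ run over $1,2,4,\dots$, and put $\Lambda=h^{-\alpha}$. Choose smooth functions $\phi_\lambda$ with $\sum\phi_\lambda^2=1$. We take $\phi_1$ supported in $[-2,2]$, and $\phi_\lambda(\eta)=\phi(\eta/\lambda)$ for $\lambda>1$, with $\phi$ supported in $1/2\le|\omega|\le2$.

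For $r\in L_2(\mathbb T^d)$ write $r_\eta(x)=\int r(x,y)e^{-2\pi i\eta y}dy$. The variable $\omega=\eta/\lambda$ runs over $\lambda^{-1}\mathbb Z$, and each of its values is given mass $1/\lambda$.

For $\lambda\le\Lambda$, put $\ell=1$ and form the single function
$$F(x,\omega)=\lambda\phi_\lambda(\lambda\omega)\,r_{\lambda\omega}(x).\tag{3.1}$$
For $\lambda>\Lambda$, put $1/\ell=\lceil h^{-1}(\lambda/\Lambda)^{1/2}\rceil$. For each of the $\ell^{-D}$ points $z\in\ell\mathbb Z^D$ modulo 1, form
$$F(\zeta,\omega)=\lambda\phi_\lambda(\lambda\omega)|\omega|^{-D/2}\chi(\zeta/\omega)\,r_{\lambda\omega}(z+\ell\zeta/\omega).\tag{3.2}$$

The supports in $\omega$ and in each coordinate of $\zeta$ lie in $[-2,2]$. Extend the functions with period 8 in these variables, expand them in normalized exponentials, and multiply the coefficients by $(\ell^D/\lambda)^{1/2}$. The real and imaginary parts of the resulting numbers have the form $\langle r,\varphi_k\rangle$, with $\varphi_k$ real. Parseval's identity and a change of variable give
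$$\sum_k\langle r,\varphi_k\rangle^2=\sum_F(\ell^D/\lambda)\|F\|^2=\|r\|^2.\tag{4}$$
Estimating a coefficient by the $L_1$ norm of $F$ gives $|\langle r,\varphi_k\rangle|\le C(\lambda/\ell^D)^{1/2}\|r\|_{L_1}$. Thus, at level $\lambda$,
$$\|\varphi_k\|_\infty^2\le C\lambda\ell^{-D}.\tag{5}$$
A finite part of this system will be made orthonormal below.

**C. Error analysis.** We need a local form of Jackson's theorem.

(1) LEMMA. *Let $F$ on $\mathbb R^d$ have an integer period in each variable. Let $M_z$ be its $C^\alpha$ norm on $z+[-1,1]^d$, and let $M_F^2$ be the average of $M_z^2$ over the integer points of a period. For $R\ge1$, some trigonometric polynomial with the same periods, and with frequencies in $[-R,R]^d$, approximates $F$ with mean square error at most $CM_F^2R^{-2\alpha}$. This remains true if the last variable is restricted to $\lambda^{-1}\mathbb Z$.*

PROOF. Convolve $F$ with $R^d\Psi(R\,\cdot)$, where $\Psi$ is a Schwartz function whose Fourier transform equals 1 near zero and vanishes outside $[-1,1]^d$. By Taylor's formula and the decay of $\Psi$, the error on the unit cube centered at $z$ is everywhere at most
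$$CR^{-\alpha}\sum_{z'}M_{z'}(1+|z-z'|)^{-d-1}.$$
Square and average. □

(2) THEOREM. *Let $0<t\le1$ and $n_t=V^{-1}t^{-(d+1)/2}$. There is a finite orthonormal family $\{u_k^0\}_{k\in I}$, independent of the data, such that $u_k=u_k^0\circ\hat G$ satisfies*
$$|I|\le CJt^{-d},\qquad\|u_k\|_\infty^2\le Cn_t,\tag{2.1}$$
*and, for every $f\in\mathcal F$,*
$$E\Big[\|f\|^2-\sum_{k\in I}b_k^2\Big]\le Ch^\alpha t,\qquad E\sum_{k\in I}\min(b_k^2,1/n_t)\le Ch^\alpha t.\tag{2.2}$$

PROOF. We first select a set $I$ for which these bounds hold with the $\varphi_k$ in place of the $u_k^0$. By (3.B.4), the first quantity in (2.2) is then the expected sum of squares of the omitted coefficients. We call it the loss.

Put $\nu=2\alpha/(2\alpha+d)$. Since $d\ge2$ and $\alpha>2$,
$$\nu(\alpha+D)\ge\alpha,\qquad \nu(d+1)/2>1.\tag{3}$$

Let $r=f\circ\hat G^{-1}$ and $W(x,y)=f(x,y+\gamma(x))$. Then $r(x,y)=W(x,y-\varepsilon(x))$, so
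$$r_\eta=W_\eta\,e^{-2\pi i\eta\varepsilon}.$$
Choose a smooth $\chi_1$, supported in $(-1,1)$, whose integer translates sum to 1. The formula $W_\eta=\int_{\mathbb R}\chi_1(y)W(\cdot,y)e^{-2\pi i\eta y}dy$ extends $W_\eta$ to real $\eta$. The only jump of $\chi_1W$ is at $y=0$, and the $y$-derivatives of $y^j\chi_1W$ of order less than $j$ are continuous there. Integrating by parts $j+1$ times, we get
$$\|\partial_\eta^jW_\eta\|_{C^\alpha(\mathbb T^D)}\le C(1+|\eta|)^{-1-j},\qquad j\le\lceil\alpha\rceil.$$
Hence the functions $A_\lambda(x,\omega)=\lambda\phi_\lambda(\lambda\omega)W_{\lambda\omega}(x)$ are bounded in $C^\alpha$. In particular every $F$ is bounded. Omitting all levels $\lambda>\Lambda/t$ therefore loses at most $Ct/\Lambda=Ch^\alpha t$.

*Levels $\lambda\le\Lambda$.* Write
$$F=A_\lambda+A_\lambda(e^{-2\pi i\omega\lambda\varepsilon}-1).$$
Apply Lemma (1) to the first term with $R=(n_t/\lambda)^{1/(2\alpha+d)}\ge1$. Summed over the levels, this uses at most $Cn_t^{1-\nu}$ terms and loses at most $Cn_t^{-\nu}$. By (3), $n_t^{-\nu}\le h^\alpha t$, and hence $n_t^{1-\nu}\le Jt^{-D/2}$.

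As a function of $(x/h,\omega)$, the second term has local $C^\alpha$ norms at most $C(\lambda/\Lambda)M(z)^C$. Apply Lemma (1) with
$$R=(t^{-(d+1)/2}\lambda/\Lambda)^{1/(2\alpha+d)},$$
using no terms if $R<1$. This takes at most $CJR^d$ terms. By Lemma (3.B.2), it loses at most $C\lambda\Lambda^{-2}R^{-2\alpha}$. By (3), the sums over $\lambda$ are again at most $CJt^{-D/2}$ and $Ch^\alpha t$.

Put both sets of terms in $I$. They do not depend on the data. Their contribution to the second quantity in (2.2) is at most $CJt^{-D/2}/n_t=Ch^\alpha t$.

*Levels $\Lambda<\lambda\le\Lambda/t$.* Put $q=\lambda t/\Lambda\le1$. Taylor's formula gives
$$\lambda\omega\,\varepsilon(z+\ell\zeta/\omega)=\lambda\varepsilon(z)\,\omega+\lambda\ell\nabla\varepsilon(z)\cdot\zeta+\omega\,\varepsilon_*(\zeta/\omega).$$
The remainder $\varepsilon_*$ has $C^\alpha$ norm at most $C\lambda h^\alpha(\ell/h)^2M(z)\le CM(z)$ on $[-1,1]^D$.

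Thus $F$ is a plane wave times a compactly supported function with $C^\alpha$ norm at most $CM(z)^C$. Round the frequency of the wave to $\frac18\mathbb Z^d$, absorbing the difference in the other factor. That frequency is at most $CM(z)\lambda/\Lambda$ in $\omega$, and at most $CM(z)(\lambda/\Lambda)^{1/2}$ in $\zeta$.

Put in $I$ all terms whose frequency is at most $2q^{-1/2}\lambda/\Lambda$ in $\omega$ and at most $2q^{-1/2}(\lambda/\Lambda)^{1/2}$ in each coordinate of $\zeta$. At level $\lambda$ there are at most $CJt^{-d}q^{d/2}$ of them. These numbers sum to at most $CJt^{-d}$.

If $CM(z)\le q^{-1/2}$, Lemma (1) with $R=q^{-1/2}$ shows that the omitted part of $F$ has squared norm at most $CM(z)^Cq^\alpha$. Otherwise a bound of the same form follows from $\|F\|\le C$. So the loss is at most $C\sum_\lambda\lambda^{-1}q^\alpha\le Ch^\alpha t$.

Next, $\ell^{-D}/n_t\asymp\lambda^{-1}q^{(d+1)/2}$. Bound $\min(b_k^2,1/n_t)$ by $1/n_t$ for frequencies within $R$ of that of the wave, and by $b_k^2$ for the rest. The level then contributes at most
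$$C\lambda^{-1}\big(q^{(d+1)/2}R^d+R^{-2\alpha}\big)$$
to the second quantity in (2.2). Balancing the two terms gives $C\lambda^{-1}q^{\nu(d+1)/2}$. By (3), the sum over the levels is at most $Ch^\alpha t$. Finally, (3.B.5) gives $\|\varphi_k\|_\infty^2\le Cn_t$ throughout $I$.

*Orthonormalization.* We use Schur's device of completing a Gram matrix (see [8]). Let $n=|I|$, and let $E_s$ denote averaging in $y$ over the intervals of a grid of mesh $1/s$, where $s$ is an integer. By (3.B.4), the Gram matrix $\Gamma$ of $\{E_s\varphi_k\}_{k\in I}$ is at most the identity.

There is a centered random vector $Z$ with covariance $\mathrm{Id}-\Gamma$ and with $\max|Z_k|\le C(\log2n)^{1/2}$. To obtain it, take a Gaussian vector with this covariance and replace it by zero whenever some coordinate exceeds $C(\log 2n)^{1/2}$ in modulus. The missing covariance $\Sigma$ is nonnegative definite, and its diagonal entries are at most $1/n$ if $C$ is large. Add $\Sigma^{1/2}$ times an independent vector of random signs. The coordinates of this last term are bounded by 1.

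Realize $Z$ as a function on $\mathbb T$, and put
$$u_k^0(x,y)=E_s\varphi_k(x,y)+Z_k(sy).$$
The first summands are orthogonal to the second, so this family is orthonormal. It satisfies (2.1), since $n\le Cn_t^2$. The vectors $(\langle r,u_k^0\rangle)$ and $(\langle r,\varphi_k\rangle)$ differ in $\ell_2$ by at most $2\|r-E_sr\|$. This is at most $Cs^{-1/2}$, because $r$ has uniformly bounded variation in $y$. For $s$ large enough, (2.2) is preserved. □

(4) PROOF OF THE UPPER BOUNDS IN THEOREM (2.B.1). Complete the family to a basis, and estimate all coefficients outside $I$ by zero. Note that $\operatorname{Var}(\hat b_k)\le B/N$ given the pilot.

For (2.B.1.1), take $t=(m/N)^{1/(d+1)}$ and $\hat f=\sum_{k\in I}\hat b_ku_k$. The risk is at most $CJt^{-d}/N+Ch^\alpha t\le Ch^\alpha t$.

For (2.B.1.2), take $t=(m/N)^{2/(d+1)}$, so that $n_t\asymp N$. The weights $w_k=1\{b_k^2>1/N\}$, with $a_k=0$, give risk at most $Ch^\alpha t$.

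For (2.B.1.3), take $t=(mL/N)^{2/(d+1)}\le1$. Then $n_t\asymp N/L$, and (2.1) gives $\|u_k\|_\infty^2\le A_0N/L$. Use $\delta(z)=z1\{|z|>T\}$, with $T=C_0(L/N)^{1/2}$. Considering the cases separately shows that
$$|\delta(\hat b_k)-b_k|\le\tfrac32\min(|b_k|,T)+3|\hat b_k-b_k|\,1\{|\hat b_k-b_k|>T/2\}.$$
Given the pilot, $E(\hat b_k-b_k)^4\le C/N^2$. For large $C_0$, Bernstein's inequality bounds the probability of the event on the right by $2e^{-4L}$. By the Cauchy–Schwarz inequality, the last terms contribute at most
$$C|I|e^{-2L}/N\le CJ/N\le Ch^\alpha t.$$
The other terms are covered by (2.2). □

## 4. Optimality of the transformed family

A basis can be suited to all paraboloids of one curvature, but not to those of many curvatures at once. We make this quantitative. We then place a paraboloid in each box that the pilot has missed.

**A. Functions concentrated near a paraboloid.** For $\theta=(\xi,\kappa)$, with $\xi=(\xi_0,\xi')\in\mathbb R\times\mathbb R^D$ and $0\le\kappa\le1$, put
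$$P_\theta(x)=\xi_0+\xi'\cdot x+\kappa|x|^2.$$
We use the exponents
$$\vartheta=\frac4{2d+1},\qquad p=\frac2{1-\vartheta},\qquad\sigma=\frac{(d+1)(2-\vartheta)}4.$$
They satisfy
$$\frac{\vartheta D}2<1,\qquad\sigma<\frac d2,\qquad p\Big(\sigma-\frac{d+1}4\Big)=\frac{d+1}2.\tag{1}$$

(2) LEMMA. *Let $\rho\in C_c^\infty(\mathbb R^D)$ and $\Phi\in L_2(\mathbb R)$ be real, with $|\hat\Phi(\eta)|\le C\min(|\eta|^D,|\eta|^{-1})$. For $0<s\le1$ put*
$$\psi_\theta(x,y)=s^{-1/2}\rho(x)\,\Phi\big((y-P_\theta(x))/s\big),\qquad T_\kappa v(\xi)=\langle\psi_{\xi,\kappa},v\rangle.$$
*Then, with constants depending also on $\rho$ and $\Phi$,*
$$\|T_\kappa v\|^2\le Cs^d\|v\|^2,\tag{2.1}$$
$$\int_0^1\|T_\kappa v\|_{L_p}^2\,d\kappa\le Cs^{d-\vartheta(d+1)/2}\|v\|^2=Cs^{2\sigma-1}\|v\|^2.\tag{2.2}$$

PROOF. Let $\hat v$ be the Fourier transform of $v$ in $y$. Plancherel's theorem, applied first in $\xi_0$ and then in $\xi'$, gives
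$$\|T_\kappa v\|^2=C\int s|\hat\Phi(s\eta)|^2|\eta|^{-D}\|\rho\,\hat v(\cdot,\eta)\|^2d\eta.$$
This proves (2.1). Also
$$\langle\psi_\theta,\psi_{\theta'}\rangle=\frac1{2\pi}\int|\hat\Phi(\eta)|^2\int\rho(x)^2e^{i\eta(P_{\theta'}(x)-P_\theta(x))/s}\,dx\,d\eta.$$
The Fourier transform of $e^{ia|x|^2}$ has modulus $C|a|^{-D/2}$, and that of $\rho^2$ is integrable. Hence
$$|\langle\psi_\theta,\psi_{\theta'}\rangle|\le C(s/|\kappa-\kappa'|)^{D/2}.$$
This bounds $T_\kappa T_{\kappa'}^*$ from $L_1$ to $L_\infty$, while (2.1) bounds it on $L_2$. By the Riesz–Thorin theorem, its norm from $L_{p'}$ to $L_p$ is at most $Cs^{2\sigma-1}|\kappa-\kappa'|^{-\vartheta D/2}$. The singularity is integrable by (1), so
$$\Big\|\int_0^1T_\kappa^*g_\kappa\,d\kappa\Big\|^2\le Cs^{2\sigma-1}\int_0^1\|g_\kappa\|_{L_{p'}}^2\,d\kappa.$$
This is the dual form of (2.2). □

Now fix a nonzero smooth $\rho\ge0$ supported in $(0,1)^D$. Put
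$$\Omega=\{\rho>0\}\times[0,2d],\qquad H_\theta(x,y)=\rho(x)1\{y\le P_\theta(x)\}.$$
Let $\theta$ be uniform on $[0,1]^{d+1}$. The next lemma says that, in any expansion of $H_\theta$, a definite amount of variance is carried by small coefficients.

(3) LEMMA. *There are constants $K,c,C$, depending only on $d$ and $\rho$, with the following property. Let $v_k\in L_2(\Omega)$ satisfy $\sum_k\langle w,v_k\rangle^2=\|w\|^2$ for all $w\in L_2(\Omega)$. Let $t\le1/(2d)$ be a power of $1/2$. Put*
$$Y_k(\theta)=\langle H_\theta,v_k\rangle-E\langle H_\theta,v_k\rangle,\qquad G_k=\{|Y_k|\le Kt^{(d+1)/4}\}.$$
*Then there are numbers $e_k$, with $0\le e_k\le Ct^d\|v_k\|^2$ and $\sum e_k\ge c$, such that*
$$E[(Y_k-\mu)^21_{G_k}]\ge c\,t\,e_k\qquad\text{for all real }\mu.\tag{3.1}$$

PROOF. Extend the $v_k$ by zero, and note that $\|v_k\|\le1$.

*Step 1: a bound for most indices.* Define
$$\mathcal N_k^2=\int_0^1\|Y_k(\cdot,\kappa)\|_{L_p([0,1]^d)}^2\,d\kappa.$$
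Let $\Phi_0$ be the convolution of $1_{(-\infty,0]}$ with an even Schwartz function whose Fourier transform has compact support and equals 1 near zero. Put $\Phi_1=\Phi_0-\Phi_0(\cdot/2)$ and $\Phi_2=1_{(-\infty,0]}-\Phi_0$. Then
$$1\{y\le0\}=\Phi_0(y)+\sum_{s=t,2t,\dots,1/2}\Phi_1(y/s)+\Phi_2(y/t).$$
Replace $y$ by $y-P_\theta(x)$ and multiply by $\rho$. This decomposes $H_\theta$. We bound the contribution of each part to $\mathcal N_k$, noting that centering at most doubles a contribution.

By (2.2), the $\Phi_2$ part contributes at most $Ct^\sigma$.

Put $S_s=(1-s^2\Delta)^{-d}$, where $\Delta$ is the Laplacian on $\mathbb R^d$. Applying $(1-s^2\Delta)^d$ to $\rho\,\Phi_1((y-P_\theta)/s)$ gives a finite sum of functions of the same form. In them $\rho$ is replaced by a monomial times a derivative of $\rho$, and $\Phi_1$ by one of its derivatives. The coefficients are polynomials in $(\theta,s)$, hence bounded. So (2.2) applies to each term, and the part at scale $s$ contributes at most $Cs^\sigma\|S_sv_k\|$.

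The $\Phi_0$ part agrees on $\Omega$ with a compactly supported function whose derivatives are bounded uniformly in $\theta$. It contributes at most $C\|S_1v_k\|$. Therefore
$$\mathcal N_k\le Ct^\sigma+C\mathcal M_k,\qquad\mathcal M_k=\sum_{s=t,2t,\dots,1}s^\sigma\|S_sv_k\|.$$

The sum $\sum_k\|S_sv_k\|^2$ is the squared Hilbert–Schmidt norm of $S_s$ restricted to $L_2(\Omega)$, and so is at most $Cs^{-d}$. Since $\sigma<d/2$, Minkowski's inequality gives $\sum_k\mathcal M_k^2\le Ct^{2\sigma-d}$. Thus, for $0<\delta<1$, all but at most $\delta t^{-d}$ indices satisfy
$$\mathcal N_k\le C\delta^{-1/2}t^\sigma.$$
Call these indices regular.

*Step 2: isolating the scale $t$.* Let $\Theta$ be the part of $[0,1]^{d+1}$ where $\xi_0\le1/2$. For $\theta\in\Theta$, let $\theta^j$ be obtained by adding $jt$ to $\xi_0$. Put
$$\psi_\theta=t^{-1/2}\sum_{j=0}^d(-1)^j\binom djH_{\theta^j}.$$
This has the form required in Lemma (2), with $s=t$ and $|\hat\Phi(\eta)|=|1-e^{i\eta}|^d/|\eta|$. It vanishes outside $\Omega$, and its norm is a positive constant. Hence
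$$\sum_k\int_\Theta\langle\psi_\theta,v_k\rangle^2d\theta=c_1>0.\tag{4}$$

Let $E_k$ be the set of $\theta\in\Theta$ for which some $\theta^j$ lies outside $G_k$, and define
$$e_k=\int_{\Theta\setminus E_k}\langle\psi_\theta,v_k\rangle^2d\theta.$$
The upper bound on $e_k$ follows from (2.1). A difference annihilates constants, so
$$t\langle\psi_\theta,v_k\rangle^2\le C\sum_j(Y_k(\theta^j)-\mu)^2.$$
Integrating over $\Theta\setminus E_k$ gives (3.1).

*Step 3: the sets $E_k$ carry little of (4).* By (2.1), the irregular indices contribute at most $C\delta$ to (4).

Let $k$ be regular. Outside a set of $\kappa$ of measure at most $\delta$, we have $\|Y_k(\cdot,\kappa)\|_{L_p}\le C\delta^{-1}t^\sigma$. For such $\kappa$, Markov's inequality and (1) show that the section of $E_k$ has measure at most $C(\delta K)^{-p}t^{(d+1)/2}$. Use Hölder's inequality and (2.2) on these sections, and (2.1) on the others. For every $w\in L_2(\mathbb R^d)$ we obtain
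$$\int_{E_k}\langle\psi_\theta,w\rangle^2d\theta\le C\big[\delta+(\delta K)^{-p\vartheta}\big]t^d\|w\|^2.\tag{5}$$

For $0<\delta_1<1$, let $\Pi$ be the orthogonal projection onto step functions on a grid of mesh $\delta_1t$ covering $[0,1]^D\times[0,2d]$. Then
$$\sum_k\|\Pi v_k\|^2\le\operatorname{rank}\Pi\le C(\delta_1t)^{-d}.$$
Also $\|\psi_\theta-\Pi\psi_\theta\|^2\le C\delta_1$. Indeed, $t^{1/2}\psi_\theta$ is bounded, and it is uniformly Lipschitz on each cube that misses the $d+1$ graphs. The remaining cubes have total volume at most $C\delta_1t$.

Write $\langle\psi_\theta,v_k\rangle=\langle\psi_\theta,\Pi v_k\rangle+\langle\psi_\theta-\Pi\psi_\theta,v_k\rangle$, and apply (5) with $w=\Pi v_k$. We find
$$c_1-\sum_ke_k\le C\delta+C\delta_1+C\delta_1^{-d}\big[\delta+(\delta K)^{-p\vartheta}\big].$$
Choose $\delta_1$, then $\delta$, then $K$, so that the right side is at most $c_1/2$. □

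**B. A prior distribution.** Let $\rho_0\ge0$ be a nonzero smooth function supported in $(0,1/4)^D$. With $\mathbf e$ the first coordinate vector, put
$$\rho_*(x)=\sum_{j=0}^3(-1)^j\binom3j\rho_0(x-j\mathbf e/4)^2,\qquad\rho=|\rho_*|^{1/2}.$$
The four supports are disjoint, so $\rho$ is smooth. As a third difference, $\rho_*$ is orthogonal to every $P_\theta$.

Divide $\mathbb T^D$ into the $J$ cubes $z_i+h[0,1)^D$. Take independent uniform $\theta_i\in[0,1]^{d+1}$, and define
$$\gamma(z_i+hx)=h^\alpha\rho_*(x)P_{\theta_i}(x),\qquad f=f_\gamma.\tag{1}$$
We scale $\rho_0$ so that $2d|\rho_*|\le1$ and $\|\gamma\|_{C^\alpha}\le1$ for all $h$ and all parameters. Then $|\gamma|\le h^\alpha$ and $\int\gamma=0$, so $f\in\mathcal F$.

The parameter $\theta_i$ affects $f$ only in the box formed by the $i$th cube and the interval $|y|\le h^\alpha$. The expected number of pilot observations in all the boxes is at most $3mJV\le J/4$. With probability at least $1/2$, therefore, at least $J/2$ boxes are empty.

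Fix such a pilot, and fix also the parameters of the occupied boxes. The likelihood of the pilot does not involve the remaining parameters, so these are still independent and uniform. The basis and the rules are now fixed. It suffices to bound from below the risk averaged over the remaining parameters, which we denote by $\bar{\mathcal R}$. In the next lemma, probabilities and moments refer to these parameters.

(2) LEMMA. *There are constants $c_0,t_0>0$, with $c_0t_0^{-d}\ge2$, such that the following holds. Let $t\le t_0$ be a power of $1/2$, and put $\tau=K^2Vt^{(d+1)/2}$. Let $\{u_k\}$ be any basis, and let $S$ be a set of at most $c_0Jt^{-d}$ indices. Then there are a set $S'$ disjoint from $S$, and events $G_k$ of probability at least $1/2$ for $k\in S'$, such that the conditional mean $\mu_k$ and variance $s_k^2$ of $b_k$ given $G_k$ satisfy*
$$s_k^2\le\tau,\qquad E[(b_k-\mu_k)^4\mid G_k]\le7\tau s_k^2,\qquad\sum_{k\in S'}s_k^2\ge c_0h^\alpha t.$$

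PROOF. For each empty box $i$, define on $\Omega$
$$v_{ki}(x,y)=V^{1/2}\operatorname{sgn}(\rho_*(x))\,\rho(x)\,u_k\big(z_i+hx,\;h^\alpha\rho_*(x)y\big).$$
This is a restriction of $u_k$ to part of the box, followed by a unitary change of variable. So $\{v_{ki}\}_k$ satisfies the hypothesis of Lemma (4.A.3), and $\sum_i\|v_{ki}\|^2\le1$. Let $Y_{ki}$, $G_{ki}$ and $e_{ki}$ be given by that lemma. By (2.A.2),
$$b_k-Eb_k=V^{1/2}\sum_iY_{ki}(\theta_i).$$

Put $G_k=\bigcap_i\{\theta_i\in G_{ki}\}$. Chebyshev's inequality gives $\Pr(G_k^c)\le\operatorname{Var}(b_k)/\tau$. Also
$$\sum_k\operatorname{Var}(b_k)\le E\|f-f_0\|^2\le JV.$$
Thus at most $2K^{-2}Jt^{-(d+1)/2}$ indices have $\operatorname{Var}(b_k)>\tau/2$. Let $S'$ consist of all other indices outside $S$.

For $k\in S'$ we have $\Pr(G_k)\ge1/2$ and $s_k^2\le2\operatorname{Var}(b_k)\le\tau$. Given $G_k$, the summands $V^{1/2}Y_{ki}$ remain independent, and each lies within $2\tau^{1/2}$ of its conditional mean. The fourth central moment is therefore at most $3s_k^4+4\tau s_k^2\le7\tau s_k^2$.

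By (4.A.3.1), $s_k^2\ge cVt\sum_ie_{ki}$. Moreover $\sum_{k,i}e_{ki}\ge cJ$, while $\sum_ie_{ki}\le Ct^d$ for each $k$. Hence
$$\sum_{k\in S'}s_k^2\ge cJVt\,\big(c-Cc_0-Ct^{D/2}\big).$$
Choose $c_0$, and then $t_0$, small enough. □

**C. The lower bounds.** For monotone rules we need a comparison of the risks at two densities.

(1) LEMMA. *Let $f,f'$ be densities with values in $[1/2,3/2]$. Let $\|u\|=1$ and $(\int u)^2\le1/2$, and let $\delta$ be nondecreasing. Write $\hat b=N^{-1}\sum u(X_j)$ and $\mathcal R(f)=E_f(\delta(\hat b)-\langle f,u\rangle)^2$. Put $b=\langle f,u\rangle$, $a=\langle f',u\rangle$ and $\varrho=1+N^{1/2}|b-a|$. If $48\varrho\|u\|_\infty\le N^{1/2}$, then*
$$(b-a)^2\le8\mathcal R(f)+16e^{C_1\varrho^2}\mathcal R(f'),$$
*where $C_1$ is an absolute constant.*

PROOF. By symmetry assume $b\ge a$. Under either density, the variance of $u(X)$ lies in $[1/4,3/2]$. With $z=b+2N^{-1/2}$, Chebyshev's inequality gives $\Pr_f\{\hat b\le z\}\ge1/2$.

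The function $\tilde f=f'\,[1+24\varrho N^{-1/2}(u-a)]$ is a density bounded by 3. Under it, $u(X)$ has mean at least $a+6\varrho N^{-1/2}\ge b+6N^{-1/2}$. So $\Pr_{\tilde f}\{\hat b\ge z\}\ge1/2$. The likelihood ratio of the sample under $\tilde f$ and $f'$ has second moment at most $e^{C_1\varrho^2}$ under $f'$. By the Cauchy–Schwarz inequality,
$$\Pr\nolimits_{f'}\{\hat b\ge z\}\ge\tfrac14e^{-C_1\varrho^2}.$$

If $\delta(z)\le(a+b)/2$, monotonicity gives $\mathcal R(f)\ge(b-a)^2/8$. Otherwise it gives $\mathcal R(f')\ge(b-a)^2e^{-C_1\varrho^2}/16$. □

(2) PROOF OF THE LOWER BOUNDS IN THEOREM (2.B.1). We work under the conditioning of Section 4.B and may assume $\bar{\mathcal R}<\infty$. In each case we show that $\bar{\mathcal R}\ge ch^\alpha t$, for a power $t\le t_0$ of $1/2$ of the appropriate order.

*Linear estimators.* Take $t\asymp(m/N)^{1/(d+1)}$. On the functions $w$ with $\int w=0$, define $Tw=\int Q(z)w(z)\,dz$. Subtracting a fixed function from $Q$ does not change $T$. Since $f\ge1/2$, the integrated variance of $\hat f$ is at least $\|T\|_{\rm HS}^2/(2N)$. Hence $\|T\|_{\rm HS}^2\le2N\bar{\mathcal R}$.

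The operator $(\mathrm{Id}-T)^*(\mathrm{Id}-T)$ differs from the identity by a compact operator. Let $\mathcal S$ be the span of its eigenvectors with eigenvalue below $1/4$. On $\mathcal S$ we have $\|Tw\|\ge\|w\|/2$, so $\dim\mathcal S\le8N\bar{\mathcal R}$. For every $w$ with $\int w=0$,
$$\|w-Tw\|\ge\tfrac12\operatorname{dist}(w,\mathcal S).$$

If $\dim\mathcal S>c_0Jt^{-d}$, then $\bar{\mathcal R}\ge cJt^{-d}/N\ge ch^\alpha t$. Otherwise extend an orthonormal basis of $\mathcal S$, indexed by $S$, to a basis, and apply Lemma (4.B.2). The biases at two independent draws $f,f'$ differ by $(T-\mathrm{Id})(f-f')$. Therefore
$$4\bar{\mathcal R}\ge\tfrac14E\operatorname{dist}(f-f',\mathcal S)^2=\tfrac12\sum_{k\notin S}\operatorname{Var}(b_k)\ge\tfrac14\sum_{k\in S'}s_k^2\ge ch^\alpha t.$$
This proves (2.B.1.1).

For the other two kinds, let $\mathcal R_k(f)$ be the mean square error in the $k$th coefficient, and let $\bar{\mathcal R}_k$ be its average. Then $\bar{\mathcal R}=\sum\bar{\mathcal R}_k$. At most one index has $(\int u_k)^2>1/2$, and we always put that index in $S$.

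*Ideal weights.* Take the largest admissible $t$ with $20N\tau\le1$, so that $t\asymp(m/N)^{2/(d+1)}$. Let $S$ contain no further index. For $k\notin S$ the sampling variance of $\hat b_k$ is at least $1/(4N)$. Minimizing over $w_k$ gives
$$\mathcal R_k(f)\ge\tfrac18\min\{(b_k-a_k)^2,1/N\}.$$
For $k\in S'$, let $b,b'$ be independent copies of $b_k$ conditioned on $G_k$. Since $\min(z^2,1/N)\ge z^2-Nz^4$, we have
$$s_k^2\le2s_k^2-20N\tau s_k^2\le E\min\{(b-b')^2,1/N\}\le4E\min\{(b-a_k)^2,1/N\}\le64\bar{\mathcal R}_k.$$
Summing over $S'$ proves (2.B.1.2).

*Monotone rules.* Choose a constant $c_2>0$ with $96^2Ac_2\le1$ and $8C_1c_2\le1$.

Suppose first that $c_2L<1$, so that $N\asymp m$. Any estimator is a linear one if all $m+N$ observations are regarded as the pilot and $Q$ is constant. The bound already proved then gives worst-case risk at least $c(m+N)^{-\alpha/(\alpha+D)}$, as required.

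Now let $c_2L\ge1$. Take the largest admissible $t$ with $368N\tau\le c_2L$, so that $t\asymp(mL/N)^{2/(d+1)}$. Put in $S$ every index with
$$\bar{\mathcal R}_k>e^{-L/2}/(128N).$$
If $|S|>c_0Jt^{-d}$, then
$$\bar{\mathcal R}\ge cJt^{-d}N^{-1}e^{-L/2}\ge c\,h^\alpha t\,(N/m)^{1/2}L^{-2}\ge ch^\alpha t.$$
Otherwise Lemma (4.B.2) applies, and it remains to show that $s_k^2\le C\bar{\mathcal R}_k$ for $k\in S'$.

If $\delta_k$ is constant, then $\bar{\mathcal R}_k\ge\operatorname{Var}(b_k)\ge s_k^2/2$. So assume $\|u_k\|_\infty^2\le AN/L$. By the Markov and Chebyshev inequalities conditional on $G_k$, there is a density $f'$ of the form (4.B.1) such that
$$\mathcal R_k(f')\le4\bar{\mathcal R}_k,\qquad|a-\mu_k|\le2s_k,\qquad\text{where }a=\langle f',u_k\rangle.$$

Consider any $f$ of that form with $N(b_k-a)^2\le c_2L$. Then $\varrho^2\le4c_2L$, so Lemma (1) applies and $e^{C_1\varrho^2}\le e^{L/2}$. If $N(b_k-a)^2\le1$, then $\varrho\le2$, and the last term in that lemma is at most $C\bar{\mathcal R}_k$. If $N(b_k-a)^2>1$, that term is at most $1/(2N)\le(b_k-a)^2/2$, because $k\notin S$. In both cases,
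$$(b_k-a)^2-\frac N{c_2L}(b_k-a)^4\le C\big(\mathcal R_k(f)+\bar{\mathcal R}_k\big).\tag{3}$$
For all other $f$ the left side is negative, so (3) holds throughout.

Given $G_k$, the second moment of $b_k-a$ is at least $s_k^2$. Its fourth moment is at most $8(7\tau s_k^2+16s_k^4)\le184\tau s_k^2$. Taking conditional expectations in (3), we get $s_k^2/2\le C\bar{\mathcal R}_k$. This proves (2.B.1.3). □

## 5. Summary and conclusions

For the class $\mathcal F$, both questions of Section 1.A are answered up to constants. The pilot yields the minimax error for its own size. The main sample improves on that by a function of $m/N$ that does not involve $\alpha$. A change of variable applied to a fixed family attains this error, and no other use of the pilot has a better order.

The rate (2.B.1.2) can also be written $m^{-a_0}N^{-2/(d+1)}$. A pilot of fixed size thus changes only the constant, which is the effect found in [1] in the univariate case. Here the best possible constant falls like $m^{-a_0}$. The price of replacing ideal weights by monotone rules is a factor of order $[\log(eN/m)]^{2/(d+1)}$, which stays bounded exactly when $m\asymp N$.

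The results assume known smoothness, one edge that is a graph, and a known level separating its two sides. The monotone lower bound uses the sup-norm condition in (2.A.3.3), and it does not cover rules that pool several empirical coefficients, such as block thresholding [12]. The orthonormalization in Section 3.C establishes attainability and is not intended as a computational procedure.
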